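# Singular Values and the Convergence Rate of an Averaged CQ Algorithm with Memory under Hölderian Type Bounded Linear Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the split feasibility problem in Hilbert spaces under the bounded linear regularity property with exponent $\tau$. For $0<\tau<1$ and $\nu=\tau/(1-\tau)$, Yu, Wang, Li and Zhou proved the rate $O(n^{-\nu/2})$ for the averaged CQ algorithm, and accelerated gradient methods give $O(n^{-\nu})$. We introduce a parameter-free averaged CQ algorithm with memory that converges strongly under the same property. Its rate is $O(n^{-\nu})$ for every bounded operator, $o(n^{-\nu})$ for every compact operator, and $O(n^{-(1+a)\nu})$ if the singular values satisfy $\sigma_j=O(j^{-a})$. If $\sigma_j=O(\sigma_{2j})$, the rate is $O((\sigma_n/n)^\nu)$, and no deterministic method that accesses the sets through projections has a better worst-case order for that operator. For $\tau=1$ we obtain a linear rate in which finitely many large singular values enter only logarithmically. Here $n$ counts pairs of projections. The finite-dimensional auxiliary computations of the algorithm are not counted.

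**Keywords.** Split feasibility problem, Averaged CQ algorithm, Hölderian regularity, Singular values, Optimal convergence order.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [5] asks for a point $x$ with
$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$
Its solution set $S=C\cap A^{-1}Q$ is assumed to be nonempty.

The standard method is Byrne's CQ algorithm [4]. Its averaged form, due to Xu [20], is
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(x_n-\beta_nA^*(I-P_Q)Ax_n\big). \tag{1.2}$$
Wang et al. [19] proved that the CQ algorithm converges linearly under bounded linear regularity. Yu, Wang, Li and Zhou [21] treated the Hölderian version of this property, with exponent $\tau\in(0,1]$; see Definition 2.3. For $\tau<1$ we write throughout
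$$\nu:=\frac{\tau}{1-\tau}.$$
Their main theorem [21, Theorem 3.1] shows, for three stepsize rules with $\sum_k\alpha_k\beta_k=\infty$, that (1.2) converges strongly, with error $O((\sum_{k<n}\alpha_k\beta_k)^{-\nu/2})$ if $\tau<1$. For constant parameters this is $O(n^{-\nu/2})$.

A better order follows from the theory of accelerated gradient methods, because the regularity property is a growth condition of order $2/\tau$ for $\frac12\mathrm d_Q^2(A\,\cdot)$ on $C$. Restarting gives the order $n^{-\nu}$ for the distance to $S$ [17]. Aujol et al. [2] obtain strong convergence of this order for FISTA on coercive problems. For recent parameter-free methods under growth conditions, see [9, 10].

The estimates in [2, 17] use $\|A\|^2$ as the smoothness constant and take no account of the remaining singular values $\sigma_j$ of $A$. In inverse problems, however, $A$ is typically compact. For *linear equations* under a source condition, the conjugate gradient method is known to gain a factor $1+a$ in the exponent when $\sigma_j=O(j^{-a})$; see [7, Chapter 7]. That analysis rests on residual polynomials, which are unavailable when $P_C$ and $P_Q$ are nonlinear. The purpose of this paper is to obtain the same gain for arbitrary closed convex sets and to show that it is best possible. We know of no earlier result of this kind for the SFP.

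To state the algorithm, put $H:=H_1\times H_2$. A *polyhedron* $\Pi\subseteq H$ is a set defined by finitely many inequalities $\langle g_i,u\rangle\le a_i$. Let $W$ be a finite-dimensional subspace containing the $g_i$. We denote by $\mu_m(\Pi)$ the probability that a centered Gaussian vector in $W$ with covariance $\frac8mI$ belongs to $\Pi$. This number does not depend on $W$. A point $\bar u$ is an *$m$-center* of $\Pi$ if
$$\mu_m\big(\{u\in\Pi:\langle g,u-\bar u\rangle\ge0\}\big)\ge\tfrac13\mu_m(\Pi),\qquad\forall g\in H. \tag{1.3}$$
The Gaussian centroid of $\Pi$ is such a point; see Lemma 2.1.

**Algorithm 1.1.** Given $x_0\in C\setminus S$, put $v_0=(I-P_Q)Ax_0$, $\varepsilon_0=\|v_0\|$ and $\delta_0=\|A^*v_0\|/\|v_0\|$. Start with $x=c=x_0$, $\varepsilon=\varepsilon_0/2$, $\delta=\delta_0$, $m=32$, and repeat the following *cycle*.

*CQ steps.* Set $R=\varepsilon/\delta$, $\lambda=m\delta/16$, $\beta=\lambda^{-2}$ and $\Pi_0=H$. For $t=1,\dots,m$, choose an $m$-center $u_t=(\xi_t,\eta_t)$ of $\Pi_{t-1}$ and compute
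$$
\begin{aligned}
&z_t=c+R\xi_t,\qquad w_t=\lambda R\eta_t,\\
&p_t=P_C(z_t-\beta A^*w_t),\qquad q_t=P_Q(Az_t+w_t),\qquad v_t=Ap_t-q_t,\\
&g_t=\big(z_t-p_t+\beta A^*(Az_t-q_t),\ -v_t/\lambda\big),\\
&\Pi_t=\{u\in\Pi_{t-1}:\langle g_t,u-u_t\rangle\le0\}.
\end{aligned}
$$
Let $\Omega=\{y\in H_1:\psi_t(y)\le0,\ t=1,\dots,m\}$, where
$$\psi_t(y)=\langle z_t-\beta A^*w_t-p_t,\,y-p_t\rangle+\beta\langle Az_t+w_t-q_t,\,Ay-q_t\rangle .$$

*Update.* Apply the first of the following rules whose condition holds.

- **(a)** If there are weights $\alpha_t\ge0$ with $\sum_{t=1}^m\alpha_t=1$ and
$$\Big\|\sum_{t=1}^m\alpha_tv_t\Big\|\le\varepsilon,\qquad\Big\|\sum_{t=1}^m\alpha_tp_t-c\Big\|\le4R, \tag{1.4}$$
replace $x$ by the average $\sum_t\alpha_tp_t$ and halve $\varepsilon$.
- **(b)** If $\mathrm d_\Omega(c)>R$, replace $c$ by $P_\Omega c$. If this is the 400th such move with the current pair $(\varepsilon,\delta)$, halve $\delta$.
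- **(c)** Otherwise, double $m$.

We denote by $x_n$ the value of $x$ after a total of $n$ CQ steps, including any update that follows the $n$th step.

Like (1.2), each CQ step uses $P_C$ and $P_Q$ once. It applies $A$ and $A^*$ twice each. The algorithm needs no knowledge of $\tau$, the regularity constant, $\|A\|$ or the singular values.

Theorem 3.2 and Corollary 3.3 give the following comparison for $0<\tau<1$.

| Operator | Iteration (1.2) [21] | Acceleration [2, 17] | Algorithm 1.1 |
|---|---|---|---|
| bounded | $O(n^{-\nu/2})$ | $O(n^{-\nu})$ | $O(n^{-\nu})$ |
| compact | $O(n^{-\nu/2})$ | $O(n^{-\nu})$ | $o(n^{-\nu})$ |
| $\sigma_j=O(j^{-a})$ | $O(n^{-\nu/2})$ | $O(n^{-\nu})$ | $O(n^{-(1+a)\nu})$ |

Theorem 4.2 supplies a matching lower bound for deterministic methods, for each fixed $A\neq0$ with $\sigma_j=O(\sigma_{2j})$.

The improvement has a price. Algorithm 1.1 stores the data of a cycle, and it computes centers and solves convex problems in dimension $O(m)$. Centroids can be approximated by sampling [3, 12], but we do not analyze this arithmetic cost. The numerical constants have not been optimized.

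Several ingredients come from earlier work. The cuts defining $\Pi_t$ are adapted from projective splitting [6, 1]. Cutting through centroids is due to Levin [11] and Newman [15], and center points have also been used for linear classification [8]. The recovery of an average from the cuts follows the idea of accuracy certificates [13]. A different combination of cutting planes with dimension-free estimates, for nonsmooth problems, appears in [16]. Our lower bound uses the resisting oracle technique [14].

Section 2 collects preliminary facts. Section 3 proves the convergence estimates, and Section 4 proves the lower bounds.

## 2. Preliminaries

We write $\mathrm d_D$ and $P_D$ for the distance function of a closed convex set $D$ and the projection onto it, and $\overline{\mathbf B(0,r)}$ for the closed ball of radius $r$ about the origin. For $y\in D$ one has
$$\langle x-P_Dx,\,y-P_Dx\rangle\le0,\qquad\|P_Dx-y\|^2\le\|x-y\|^2-\mathrm d_D^2(x). \tag{2.1}$$
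In particular, $S\subseteq\Omega$ in every cycle. Applying (2.1) to $Q$ and $y=AP_Sx_0$ gives
$$\|v_0\|^2\le\langle v_0,A(x_0-P_Sx_0)\rangle\le\|A^*v_0\|\,\mathrm d_S(x_0).$$
Hence $A\ne0$, $\delta_0>0$, and
$$\varepsilon_0/\delta_0\le\mathrm d_S(x_0),\qquad\varepsilon_0\delta_0\le\|A\|^2\mathrm d_S(x_0). \tag{2.2}$$

**Lemma 2.1.** *The following assertions hold.*

(i) *Every polyhedron has an $m$-center.*

(ii) *If $Z=-Z$ is a polyhedron and $u\in H$, then $\mu_m(u+Z)\ge e^{-m\|u\|^2/16}\mu_m(Z)$.*

(iii) *If $G$ is a standard Gaussian vector in a Euclidean space and $a_1,\dots,a_t$ are unit vectors, then $\mathbb P(|\langle a_i,G\rangle|\le2\text{ for all }i)\ge e^{-t/20}$.*

*Proof.* (i) The case $\mu_m(\Pi)=0$ is trivial. Otherwise, the Gaussian law on $W$ conditioned on $\Pi$ has a log-concave density. Its mean lies in the span of the normals of $\Pi$ and does not depend on $W$, so we may assume that $g\in W$ in (1.3). A closed half-space containing the mean of a log-concave density has probability at least $1/e>1/3$ [12, Lemma 5.12].

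(ii) Take $W$ containing $u$. By symmetry,
$$\mu_m(u+Z)=e^{-m\|u\|^2/16}\int_{Z\cap W}\cosh\big(m\langle u,y\rangle/8\big)\,d\mu_m(y).$$

(iii) Šidák's inequality [18] states that the probability is at least $\prod_i\mathbb P(|\langle a_i,G\rangle|\le2)$. Each factor exceeds $0.954>e^{-1/20}$. □

The singular values of a bounded operator $T$ are
$$\sigma_j(T):=\inf\{\|T-F\|:\operatorname{rank}F<j\},\qquad j\ge1,$$
and we abbreviate $\sigma_j:=\sigma_j(A)$. Thus $\|A\|=\sigma_1\ge\sigma_2\ge\cdots$, and $\sigma_j\to0$ exactly when $A$ is compact.

For $\delta>0$, let $N(\delta)$ be the least integer $m\ge32$ such that
$$\frac1m\sum_{j=1}^m\ln\Big(1+\Big(\frac{16\sigma_j}{m\delta}\Big)^2\Big)\le\frac15. \tag{2.3}$$
The left side is nonincreasing in $m$ and in $\delta$, and it tends to $0$ as $m\to\infty$. Therefore $N$ is finite and nonincreasing, and (2.3) holds for all $m\ge N(\delta)$.

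A positive nonincreasing sequence $\{s_j\}$ is called *doubling*, with constant $K$, if $s_j\le Ks_{2j}$ for all $j$.

**Lemma 2.2.** (i) *For every integer $k\ge0$,*
$$N(\delta)\le32+20k\ln(1+\|A\|/\delta)+51\,\sigma_{k+1}/\delta .$$

(ii) *Suppose that $\sigma_j\le s_j$ for all $j$, where $\{s_j\}$ is doubling with constant $K$. There is $\Lambda>0$, depending only on $K$, such that $N(\delta)\le m$ whenever $m\ge32$ and $\delta\ge\Lambda s_m/m$.*

*Proof.* (i) Let $m$ be at least as large as each of the three summands. The indices $j\le k$ contribute at most $\frac{2k}m\ln(1+\|A\|/\delta)\le\frac1{10}$ to the left side of (2.3). The other indices contribute at most $(16/51)^2<\frac1{10}$.

(ii) For $j\le m$ we have $s_j\le K(m/j)^{\log_2K}s_m$. Hence the left side of (2.3) is at most
$$\int_0^1\ln\big(1+(16K/\Lambda)^2\,t^{-2\log_2K}\big)\,dt .$$
By dominated convergence, this tends to $0$ as $\Lambda\to\infty$. □

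Our regularity hypothesis is the one in [21, Definition 2.3].

**Definition 2.3.** Let $0<\tau\le1$. The SFP has the *bounded linear regularity property with exponent $\tau$* if, whenever $\overline{\mathbf B(0,r)}$ meets $S$, some $\gamma_r>0$ satisfies
$$\gamma_r\,\mathrm d_S(x)\le\mathrm d_Q^\tau(Ax),\qquad\forall x\in C\cap\overline{\mathbf B(0,r)}. \tag{2.4}$$

## 3. Convergence of the Averaged CQ Algorithm with Memory

We first show that a sufficiently long cycle ends with update (a) or (b). No regularity is needed for this. If both tests failed, the polyhedra $\Pi_t$ would retain more Gaussian mass than repeated cutting through centers allows.

**Lemma 3.1.** *Consider a cycle with $m\ge N(\delta)$ and $\mathrm d_\Omega(c)\le R$. Then there are weights satisfying (1.4).*

*Proof.* Define a self-adjoint operator $M$ on $H$ and vectors $h_t\in H$ by
$$M(\xi,\eta):=\big(\xi+\lambda^{-1}A^*\eta,\ \lambda^{-1}A\xi-\eta\big),\qquad h_t:=\frac1R\Big(z_t-p_t,\ \frac{Az_t-q_t}{\lambda}\Big).$$
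Then $g_t=RMh_t$. The cross terms cancel in $\|Mh\|^2$, so
$$\|Mh\|^2=\|h\|^2+\|Th\|^2,\qquad\text{where }T(\xi,\eta):=\lambda^{-1}(A\xi,A^*\eta). \tag{3.1}$$
The gradient of the affine function $\psi_t$ is the first component of $g_t$, and
$$\psi_t(z_t)=R^2\|h_t\|^2+\beta\langle w_t,v_t\rangle=R^2\|h_t\|^2+\frac R\lambda\langle\eta_t,v_t\rangle .$$
For $u=(\xi,\eta)$ we also have
$$R\langle g_t,u_t-u\rangle=\psi_t(z_t)-\psi_t(c+R\xi)-\frac R\lambda\langle v_t,\eta_t-\eta\rangle .$$
Since $\lambda R=m\varepsilon/16$, these identities give
$$\langle Mh_t,u_t-u\rangle=\|h_t\|^2-\frac{\psi_t(c+R\xi)}{R^2}+\frac{16}{m\varepsilon}\langle v_t,\eta\rangle . \tag{3.2}$$

Suppose that no weights satisfy (1.4). Choose $\xi^*$ with $\|\xi^*\|\le1$ and $c+R\xi^*\in\Omega$. We prove by induction that
$$\mu_m(\Pi_t)\ge e^{-3m/8},\qquad t=0,\dots,m. \tag{3.3}$$
This is clear for $t=0$. Let $1\le t\le m$, and assume (3.3) for all smaller indices.

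*Step 1: the centers are bounded.* For $i\le t$, apply (1.3) to $\Pi_{i-1}$ with $g=u_i$. The Gaussian tail bound gives
$$\tfrac13e^{-3m/8}\le e^{-m\|u_i\|^2/16}.$$
Thus $\|u_i\|^2\le6+16(\ln3)/m<9$, and so
$$\|p_i-c\|\le R(3+\|h_i\|),\qquad i\le t. \tag{3.4}$$

*Step 2: one point satisfies all cuts with a margin.* Suppose that convex weights $\alpha_1,\dots,\alpha_t$ satisfied
$$\frac{16}{m\varepsilon}\Big\|\sum_i\alpha_iv_i\Big\|+\frac12\sum_i\alpha_i\|h_i\|^2\le\frac{16}m .$$
Then $\|\sum_i\alpha_iv_i\|\le\varepsilon$ and $\sum_i\alpha_i\|h_i\|\le\sqrt{32/m}\le1$. By (3.4), these weights, extended by zeros, would satisfy (1.4). So no such weights exist.

The minimax theorem, applied to the simplex and the unit ball of $\operatorname{span}\{v_1,\dots,v_t\}$, now yields $\eta^*$ with $\|\eta^*\|\le1$ and
$$\frac{16}{m\varepsilon}\langle v_i,\eta^*\rangle+\frac12\|h_i\|^2\ge\frac{16}m,\qquad i\le t.$$
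Put $u^*=(\xi^*,\eta^*)$. Since $\psi_i(c+R\xi^*)\le0$, identity (3.2) gives
$$\langle Mh_i,u_i-u^*\rangle\ge\frac12\|h_i\|^2+\frac{16}m\ge2\sqrt{8/m}\,\|h_i\|,\qquad i\le t. \tag{3.5}$$
The first inequality shows that $h_i\ne0$ and $g_i\ne0$. Moreover, $u^*+Z\subseteq\Pi_t$, where
$$Z:=\big\{y\in H:|\langle Mh_i,y\rangle|\le2\sqrt{8/m}\,\|h_i\|,\ i\le t\big\}.$$
As $\|u^*\|^2\le2$, Lemma 2.1(ii) implies
$$\mu_m(\Pi_t)\ge e^{-m/8}\mu_m(Z). \tag{3.6}$$

*Step 3: the mass of $Z$.* Let $V=\operatorname{span}\{h_1,\dots,h_t\}$. Let $y$ be a centered Gaussian vector in $M(V)$ with covariance $\frac8mI$, and set $Y=\sqrt{m/8}\,P_VMy$. Then
$$\mu_m(Z)=\mathbb P\big(|\langle h_i,Y\rangle|\le2\|h_i\|,\ i\le t\big).$$
The covariance $\Gamma$ of $Y$ satisfies $\langle\Gamma h,h\rangle=\|Mh\|^2$ for $h\in V$. By (3.1), $\Gamma\succeq I$. Hence the density of $Y$ is at least $(\det\Gamma)^{-1/2}$ times the standard Gaussian density on $V$. Lemma 2.1(iii) gives
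$$\mu_m(Z)\ge(\det\Gamma)^{-1/2}e^{-m/20}.$$

The eigenvalues of $\Gamma$ are $1+\sigma_i(T|_V)^2$ for $i\le\dim V\le m$. If $\operatorname{rank}F<j$, then $(\xi,\eta)\mapsto\lambda^{-1}(F\xi,F^*\eta)$ has rank less than $2j-1$ and lies at distance $\|A-F\|/\lambda$ from $T$. Therefore
$$\sigma_{2j}(T|_V)\le\sigma_{2j-1}(T|_V)\le\sigma_j/\lambda .$$
By (2.3),
$$\tfrac12\ln\det\Gamma\le\sum_{j=1}^m\ln(1+\sigma_j^2/\lambda^2)\le m/5 .$$
Since $\frac18+\frac15+\frac1{20}=\frac38$, inequality (3.6) proves (3.3) for the index $t$. The induction is complete.

Finally, all $g_t$ are nonzero, so the cutting hyperplanes have mass zero. By (1.3), $\mu_m(\Pi_t)\le\frac23\mu_m(\Pi_{t-1})$ for each $t$. Thus $e^{-3m/8}\le(2/3)^m$, which is false because $\ln\frac32>0.4$. □

We can now prove the main theorem.

**Theorem 3.2.** *Let $0<\tau\le1$, and suppose that the SFP (1.1) has the bounded linear regularity property with exponent $\tau$. Let $\{x_n\}$ be generated by Algorithm 1.1. Put $\gamma:=\gamma_r$ for $r:=\|x_0\|+4\mathrm d_S(x_0)$. Then $\{x_n\}\subseteq C$ converges strongly to some $x^*\in S$, and the following estimates hold.*

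(i) *Let $0<\varrho\le\mathrm d_S(x_0)$ and $\Delta:=\gamma^{1/\tau}(\varrho/28)^{(1-\tau)/\tau}$. Then $\|x_n-x^*\|\le\varrho$ whenever*
$$n\ge802\,N(\Delta)\log_2\frac{28\|A\|^2\mathrm d_S(x_0)}{\Delta^2\varrho}. \tag{3.7}$$

(ii) *If $\tau=1$, then $\|x_n-x^*\|=O\big(2^{-n/(802N(\gamma))}\big)$.*

(iii) *If $\tau<1$ and $\{s_j\}$ is any doubling sequence with $\sigma_j\le s_j$ for all $j$, then*
$$\|x_n-x^*\|=O\Big(\Big(\frac{s_n}{n}\Big)^{\frac\tau{1-\tau}}\Big). \tag{3.8}$$

*Proof.* Put $\varepsilon_j=2^{-j}\varepsilon_0$. For $j\ge1$, *stage $j$* consists of the cycles with $\varepsilon=\varepsilon_j$.

*Step 1: every stage ends.* By (2.1) and $S\subseteq\Omega$, an update (b) reduces $\|c-z\|^2$ by at least $R^2$ for every $z\in S$. Within a stage $R$ does not decrease, so the stage contains finitely many updates (b). Hence $\delta$ takes finitely many values in it. By Lemma 3.1, update (c) occurs only if $m<N(\delta)$, so it also occurs finitely often.

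Let $y_j\in C$ be the average that ends stage $j$. Let $c_j$ and $\delta_j$ be the values of $c$ and $\delta$ at that moment. Put $y_0=c_0=x_0$ and $R_j=\varepsilon_j/\delta_j$. By (1.4) and the convexity of $Q$,
$$\mathrm d_Q(Ay_j)\le\varepsilon_j,\qquad\|y_j-c_j\|\le4R_j,\qquad j\ge0. \tag{3.9}$$

*Step 2: convergence.* If $\delta$ is unchanged in stage $j+1$, then $R_{j+1}=R_j/2$. Otherwise, its last halving follows 400 moves in that stage, each of length greater than $R_{j+1}/2$. In that case $100R_{j+1}^2\le\mathrm d_S^2(c_j)$. Thus
$$R_{j+1}\le\max\{R_j/2,\ \mathrm d_S(c_j)/10\}. \tag{3.10}$$

We have $\|c_j-P_Sx_0\|\le\mathrm d_S(x_0)$. Together with (2.2) and (3.10), this gives $R_j\le\mathrm d_S(x_0)/2$ for $j\ge1$. Hence $\|y_j-x_0\|\le4\mathrm d_S(x_0)$, and (2.4) yields
$$\mathrm d_S(y_j)\le\varepsilon_j^\tau/\gamma,\qquad j\ge0.$$
We claim that
$$R_j\le\varepsilon_j^\tau/\gamma,\qquad\mathrm d_S(c_j)\le5\varepsilon_j^\tau/\gamma,\qquad j\ge0. \tag{3.11}$$
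By (3.9), the first inequality implies the second. The first holds for $j=0$ by (2.2). If both hold for $j$, then (3.10) gives $R_{j+1}\le\varepsilon_j^\tau/(2\gamma)\le\varepsilon_{j+1}^\tau/\gamma$. This proves the claim.

For $i\ge j$ we have $\|c_i-P_Sc_j\|\le\mathrm d_S(c_j)$, and so $\|c_i-c_j\|\le2\mathrm d_S(c_j)$. Therefore $\{c_j\}$ converges strongly to a point $x^*\in S$. From (3.9) and (3.11),
$$\|y_j-x^*\|\le14\varepsilon_j^\tau/\gamma,\qquad\delta_j\ge\Delta_j:=\gamma\varepsilon_j^{1-\tau}. \tag{3.12}$$
Let $n_J$ be the number of CQ steps in stages $1,\dots,J$, with $n_0=0$. Since $x_n=y_j$ for $n_j\le n<n_{j+1}$, we conclude that $x_n\to x^*$.

*Step 3: counting the steps.* The parameter $\delta$ never increases, and $m$ is doubled only when $m<N(\delta)$. Hence every cycle has length at most $2N(\delta)$.

In the first $J$ stages, the cycles ending with (c) have lengths that are distinct powers of two below $N(\delta_J)$. Their total length is at most $2N(\delta_J)$.

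Call a maximal run of cycles with the same pair $(\varepsilon,\delta)$ a *block*. A block contains at most 400 cycles ending with (a) or (b). Consequently,
$$n_J\le2N(\delta_J)+800\sum_{\text{blocks}}N(\delta), \tag{3.13}$$
where the sum runs over the blocks of the first $J$ stages. Each block ends by halving exactly one of $\varepsilon$ and $\delta$, so their number is
$$J+\log_2\frac{\delta_0}{\delta_J}=\log_2\frac{\varepsilon_0\delta_0}{\varepsilon_J\delta_J}. \tag{3.14}$$

*Step 4: proof of (i) and (ii).* Let $J$ be the least index with $14\varepsilon_J^\tau/\gamma\le\varrho$. Then $J\ge1$, because $\varepsilon_0^\tau/\gamma\ge\mathrm d_S(x_0)\ge\varrho$. By minimality, $\varepsilon_J^\tau>\gamma\varrho/28$. It follows that $\varepsilon_J\ge\Delta\varrho/28$ and $\delta_J\ge\Delta$.

By (2.2), (3.13) and (3.14), $n_J$ is at most the right side of (3.7). Now (i) follows from (3.12). If $\tau=1$, then $\Delta=\gamma$, and (ii) follows by solving (3.7) for $\varrho$.

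*Step 5: proof of (iii).* Let $K$ be the doubling constant, and take $\Lambda$ from Lemma 2.2(ii). Put $\omega_k=s_k/k$ and $\theta=1/\log_2(2K)$. Then $\omega_k$ decreases to $0$ and $\omega_k\le2K\omega_{2k}$.

Given $n$, choose $J$ with $n_{J-1}\le n<n_J$. Let $L\ge5$ be the least integer with $\Lambda\omega_{2^L}\le\Delta_J$. Since $\Delta_J\to0$, we have $L>5$ for large $n$.

For $\delta\ge\Delta_J$, put $l=\lfloor\theta\log_2(\delta/\Delta_J)\rfloor$ and $i=\max\{5,L-l\}$. Then $\Lambda\omega_{2^i}\le(2K)^l\Delta_J\le\delta$. Lemma 2.2(ii) gives
$$N(\delta)\le2^i\le32+2^{L+1}(\Delta_J/\delta)^\theta. \tag{3.15}$$

The last block of stage $j$ has $\delta=\delta_j\ge2^{(1-\tau)(J-j)}\Delta_J$. The remaining blocks have $\delta=2^k\delta_J\ge2^k\Delta_J$ with distinct integers $k\ge1$. Hence the sum of $(\Delta_J/\delta)^\theta$ over the blocks is bounded by two convergent geometric series, uniformly in $J$. By (3.12) and (3.14) there are $O(J)$ blocks. Thus (3.13) and (3.15) give
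$$n_J=O(J+2^L).$$

Moreover,
$$\gamma\varepsilon_0^{1-\tau}2^{-(1-\tau)J}=\Delta_J\ge\Lambda(2K)^{-L}\omega_1,$$
so $J=O(L)$. There is therefore an integer $l_0\ge0$, independent of $n$, with $n<n_J\le2^{L-1+l_0}$. For large $n$, the minimality of $L$ yields
$$\Delta_J<\Lambda\omega_{2^{L-1}}\le\Lambda(2K)^{l_0}\omega_n .$$
Finally, $x_n=y_{J-1}$, and (3.12) gives
$$\|x_n-x^*\|\le\frac{28}{\gamma}\varepsilon_J^\tau=\frac{28}\gamma\Big(\frac{\Delta_J}\gamma\Big)^\nu=O(\omega_n^\nu).\qquad\square$$

**Corollary 3.3.** *Assume the hypotheses of Theorem 3.2.*

(i) *If $\tau<1$, then for every bounded operator $A$,*
$$\|x_n-x^*\|=O\Big(\Big(\frac{\sigma_1+\dots+\sigma_n}{n^2}\Big)^\nu\Big).$$
*This is always $O(n^{-\nu})$, and it is $o(n^{-\nu})$ if $A$ is compact.*

(ii) *If $\tau<1$ and $\sigma_j=O(j^{-a})$ with $a\ge0$, then $\|x_n-x^*\|=O(n^{-(1+a)\nu})$.*

(iii) *If $\tau=1$, then $\|x_n-x^*\|=O(2^{-n/\kappa})$, where*
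$$\kappa=802\min_{k\ge0}\big\{32+20k\ln(1+\|A\|/\gamma)+51\sigma_{k+1}/\gamma\big\}.$$

*Proof.* For (i), take $s_j=(\sigma_1+\dots+\sigma_j)/j$. This sequence majorizes $\sigma_j$, is doubling with $K=2$, and tends to $0$ if $A$ is compact. For (ii), take a multiple of $j^{-a}$. Assertion (iii) follows from Theorem 3.2(ii) and Lemma 2.2(i). □

For comparison with (iii), the usual estimates give $\kappa$ of order $(\|A\|/\gamma)^2$ for (1.2) with constant parameters, and of order $\|A\|/\gamma$ for restarted acceleration.

**Example 3.4.** Let $H_1=H_2=L^2(0,1)$ and $(Ax)(t)=\int_0^tx(s)\,ds$, so that $\sigma_j=2/((2j-1)\pi)$. Let $C$ be closed and convex in $L^2$ and bounded in the Sobolev space $W^{1,2}$. It may include, for instance, positivity or monotonicity constraints. Let $Q=\{Ax^*\}$ with $x^*\in C$.

The interpolation inequality $\|y'\|^2\le\mathrm{const}\cdot\|y\|\,\|y\|_{W^{2,2}}$, applied to $y=A(x-x^*)$, gives (2.4) with $\tau=\frac12$. The estimate of [21] is then $O(n^{-1/2})$ and the accelerated estimate is $O(n^{-1})$. Corollary 3.3 gives $O(n^{-2})$.

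## 4. Optimality of the Estimates

Fix $A\ne0$. A *deterministic projection method* starts at $x_0=0$. In its $n$th iteration it evaluates $P_C$ once and $P_Q$ once, in either order, and then outputs $x_n$. The query points and outputs may be arbitrary functions of the earlier answers. The method may know $A$, $\tau$ and the regularity constant, and it may use $A$ free of charge. Algorithm 1.1, with any deterministic selection of centers and weights, is such a method, apart from one extra projection at initialization.

**Lemma 4.1.** *Let $\zeta_1\ge\zeta_2\ge\dots\ge0$ be square summable, with $\sigma_{3i}>0$ whenever $\zeta_i>0$. For every deterministic projection method there are compact convex sets $C\ni0$ and $Q$, and a point $x^*\in S$, such that*
$$\|x^*\|^2=\sum_i\zeta_i^2,\qquad\|x_n-x^*\|^2\ge\sum_{i\ge3n}\zeta_i^2\quad\text{for all }n\ge1. \tag{4.1}$$
*Moreover, every $x\in C$ satisfies $\|x-x^*\|\le\|x^*\|$ and, for each $k$ with $\zeta_k>0$,*
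$$\|x-x^*\|\le\frac{2k}{\sigma_{3k}}\,\mathrm d_Q(Ax)+\Big(\sum_{i>k}\zeta_i^2\Big)^{1/2}. \tag{4.2}$$

*Proof.* For the indices with $\zeta_i>0$, we shall choose orthonormal vectors $b_i$ whose images $Ab_i$ are mutually orthogonal and satisfy $\|Ab_i\|\ge\sigma_{3i}/2$. For the other indices put $b_i=0$. With $f_i=\zeta_ib_i+\zeta_{i+1}b_{i+1}$ for $i\ge1$, define
$$C=\Big\{\sum_{i\text{ odd}}t_if_i:t_i\in[0,1]\Big\},\qquad D=\Big\{\zeta_1b_1+\sum_{i\text{ even}}t_if_i:t_i\in[0,1]\Big\},\qquad Q=A(D).$$
These sets are compact and convex, and $x^*:=\sum_i\zeta_ib_i$ belongs to $C\cap D\subseteq S$.

Let $[\,\cdot\,]$ denote the projection of a real number onto $[0,1]$. By orthogonality,
$$P_Cx=\sum_{i\text{ odd}}\Big[\frac{\langle x,f_i\rangle}{\|f_i\|^2}\Big]f_i,\qquad P_Qy=\zeta_1Ab_1+\sum_{i\text{ even}}\Big[\frac{\langle A^*y,f_i\rangle}{\|Af_i\|^2}\Big]Af_i, \tag{4.3}$$
where terms with $f_i=0$ are omitted.

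We choose the $b_i$ while the method runs. List its queries and outputs in order, three per iteration. Let $a_k\in H_1$ be the $k$th point in this list, except that a query $y$ to $P_Q$ is recorded as $A^*y$.

Suppose that $a_k$ has just been specified and that $\zeta_k>0$. The spectral projection $E$ of $A^*A$ for $[\sigma_{3k}^2/4,\infty)$ has rank at least $3k$, because $\|A-AE\|\le\sigma_{3k}/2<\sigma_{3k}$. So its range contains a unit vector $b_k$ orthogonal to the $3k-2$ vectors
$$a_1,\dots,a_k,\qquad b_1,\dots,b_{k-1},\qquad A^*Ab_1,\dots,A^*Ab_{k-1}.$$
This vector has the required properties.

With these choices, $a_k$ is orthogonal to $b_i$ and $f_i$ for all $i\ge k$. Hence the answer (4.3) to a query in position $k$ is determined by $a_k$ and $b_1,\dots,b_k$. The construction is therefore well defined, and all answers are correct for the final sets. Since $x_n=a_{3n}$, we obtain (4.1).

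Now let $x\in C$, and choose $y\in D$ with $\|Ax-Ay\|=d:=\mathrm d_Q(Ax)$. Let $t_i$ be the parameters of $x$ for odd $i$ and those of $y$ for even $i$, and put $t_0=1$. The coefficient of $b_i$ in $x-y$ is $\pm\zeta_i(t_i-t_{i-1})$. Thus
$$\sum_{l\le k}\zeta_l^2(t_l-t_{l-1})^2\le4d^2/\sigma_{3k}^2 .$$
The coefficient of $b_i$ in $x^*-x$ is $\zeta_i(t_0-t_i)$ or $\zeta_i(t_0-t_{i-1})$, and so it lies in $[0,\zeta_i]$. This gives $\|x-x^*\|\le\|x^*\|$. Since $\{\zeta_i\}$ is nonincreasing, for $i\le k$ the coefficient is also at most
$$\sum_{l\le k}\zeta_l|t_l-t_{l-1}|\le2\sqrt k\,d/\sigma_{3k}.$$
Using this bound for $i\le k$ and the bound $\zeta_i$ for $i>k$ proves (4.2). □

**Theorem 4.2.** *Fix a bounded linear operator $A\neq 0$.*

(i) *Let $0<\tau<1$, and let $\{\sigma_j\}$ be doubling with constant $K$. There is $\gamma>0$, depending only on $\tau$ and $K$, with the following property. For every deterministic projection method there is an SFP with operator $A$, with $0\in C$ and $S=\{x^*\}$, such that*
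$$\gamma\|x-x^*\|\le\mathrm d_Q^\tau(Ax),\qquad\forall x\in C, \tag{4.4}$$
*and*
$$\|x_n-x^*\|\ge\tfrac12(2K)^{-2\nu}\Big(\frac{\sigma_n}n\Big)^\nu,\qquad\forall n\ge1 .$$

(ii) *Let $0<\tau\le1$, $\gamma>0$, $\varrho>0$ and $n\ge1$ satisfy $8n\gamma^{1/\tau}\varrho^{(1-\tau)/\tau}\le\sigma_{12n}$. For every deterministic projection method there is an SFP with operator $A$, with $0\in C$ and $S=\{x^*\}$, such that (4.4) holds, $\|x^*\|=\varrho$ and $\|x_n-x^*\|\ge\varrho/2$.*

*Proof.* (i) Put $\omega_i=\sigma_i/i$, and apply Lemma 4.1 with $\zeta_i^2=\omega_i^{2\nu}/i$. By (4.1),
$$\|x_n-x^*\|^2\ge n\zeta_{4n}^2=\tfrac14\omega_{4n}^{2\nu}.$$
Since $\omega_{4n}\ge(2K)^{-2}\omega_n$, the lower bound follows.

To verify (4.4), let $x\in C$ and $d=\mathrm d_Q(Ax)$. We have $\sigma_{3k}\ge\sigma_k/K^2$ and $\sum_{i>k}\zeta_i^2\le\omega_k^{2\nu}/(2\nu)$. Thus (4.2) gives
$$\|x-x^*\|\le2K^2d/\omega_k+(2\nu)^{-1/2}\omega_k^\nu,\qquad k\ge1.$$
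If $d=0$, letting $k\to\infty$ shows that $x=x^*$.

If $0<d^{1-\tau}\le\omega_1$, take the largest $k$ with $\omega_k\ge d^{1-\tau}$. Then $\omega_k\le2K\omega_{k+1}<2Kd^{1-\tau}$, and so
$$\|x-x^*\|\le\big(2K^2+(2\nu)^{-1/2}(2K)^\nu\big)d^\tau .$$

If $d^{1-\tau}>\omega_1$, then
$$\|x-x^*\|\le\|x^*\|\le\big(1+\tfrac1{2\nu}\big)^{1/2}\omega_1^\nu\le\big(1+\tfrac1{2\nu}\big)^{1/2}d^\tau .$$
This proves (4.4), which also implies $S=\{x^*\}$.

(ii) Take $\zeta_i=\varrho/\sqrt{4n}$ for $i\le4n$ and $\zeta_i=0$ otherwise. Then (4.1) gives $\|x^*\|=\varrho$ and $\|x_n-x^*\|\ge\varrho/2$. For $x\in C$ and $d=\mathrm d_Q(Ax)$, Lemma 4.1 with $k=4n$ gives
$$\|x-x^*\|\le\min\Big\{\varrho,\frac{8nd}{\sigma_{12n}}\Big\}\le\varrho^{1-\tau}\Big(\frac{8nd}{\sigma_{12n}}\Big)^\tau\le\frac{d^\tau}\gamma .\qquad\square$$

**Corollary 4.3.** *Let $0<\tau<1$, and suppose that the singular values of $A$ are doubling. Among deterministic projection methods, the best order of convergence that can be guaranteed on all SFPs with operator $A$ and regularity exponent $\tau$ is*
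$$(\sigma_n/n)^{\tau/(1-\tau)},$$
*and Algorithm 1.1 attains it. This applies to every noncompact $A$ and to every $A$ with $\sigma_j\asymp j^{-a}$, $a>0$.*

*Proof.* Combine Theorem 3.2(iii), for $s_j=\sigma_j$, with Theorem 4.2(i). For noncompact $A$ the singular values have a positive limit, so they are doubling. □

**Remark 4.4.** For arbitrary $A$ and $0<\tau\le1$, the count (3.7) is still optimal up to two logarithmic factors. Given $\gamma$ and $\varrho$, define $\Delta$ as in Theorem 3.2(i), and let $n_*$ be the least positive integer with
$$\sigma_{12n_*}<8n_*\,84^{(1-\tau)/\tau}\Delta .$$
By Theorem 4.2(ii), applied with $3\varrho$ in place of $\varrho$, no deterministic projection method guarantees accuracy $\varrho$ at an iteration $1\le n<n_*$. Lemma 2.2(i), with $k=12n_*$, bounds $N(\Delta)$ by $n_*\ln(2+\|A\|/\Delta)$ times a constant depending only on $\tau$. We do not claim that these logarithmic factors are necessary.
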